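# Black-Box High-Probability Regret for Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a pseudo-regret bound for an adversarial bandit problem can be strengthened to a high-probability bound. This is usually done one problem at a time, by redesigning the loss estimator or the learning rate. We give a single reduction that works for every algorithm whose pseudo-regret bound holds against adaptive adversaries, which is what the standard analyses prove. The reduction treats the algorithm as a black box and calls it at most three times per round. It loses only factors that are logarithmic in the horizon, the inverse failure probability and the number of comparators. It preserves $\sqrt T$ rates under bandit feedback and time-varying strongly observable feedback graphs, $T^{2/3}$ rates under weakly observable graphs, and small-loss bounds whenever the learner sees her own loss. The action set and the loss class are arbitrary. The guarantee holds on all time intervals at once, so it also yields switching regret bounds.

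**Keywords:** adversarial bandits, feedback graphs, high-probability regret bounds, black-box reductions

## 1. Introduction

This paper concerns adversarial bandit problems in a broad sense. For $T$ rounds, a learner picks actions and an adversary picks losses. A directed feedback graph determines which losses the learner sees (Mannor and Shamir, 2011). A graph with only self-loops gives the multi-armed bandit problem (Auer et al., 2002). Restricting the loss functions gives linear, convex and contextual bandits, among others.

The easiest guarantee to prove in these problems is on *pseudo-regret*, the expected excess loss over a comparator fixed in advance. One feeds unbiased loss estimators to a full-information algorithm and takes expectations. In this way Alon et al. (2015) obtained the rate $\sqrt{\alpha T}$ for strongly observable graphs with independence number $\alpha$, and $d^{1/3}T^{2/3}$ for weakly observable graphs with weak domination number $d$.

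Pseudo-regret says little about a single run, however. Exp3 has pseudo-regret $O(\sqrt T)$, yet an adaptive adversary can force its actual regret to be $\Omega(T^{2/3})$ under any tuning (Dani and Hayes, 2006). High-probability bounds have therefore required new algorithms. For graphs with all self-loops they are due to Alon et al. (2017) and Neu (2015). Luo et al. (2023) handled general time-varying graphs by combining optimistic estimators for some nodes with pessimistic estimators for others. They asked whether small-loss bounds can also be made to hold with high probability.

Since even the sign of the required bias changes from node to node, one might expect such results to be tied to the details of each problem. We show that they are not. Our contributions are as follows (see Table 1).

- In Section 3, we give a reduction from pseudo-regret to high-probability regret on every interval. It only samples actions from copies of the given algorithm and returns unmodified feedback to them. It assumes nothing about estimators, regularizers or stability.
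- In Section 4, we show that the reduction preserves worst-case rates and small-loss bounds. Applied to Exp3.G, it recovers both main theorems of Luo et al. (2023) up to logarithmic factors, improves their dependence on the graphs, and extends them to switching regret. We also show that a pseudo-regret bound against oblivious adversaries alone would not suffice.

**Table 1.** Summary of results. Here $\iota\approx\log(|U|T/\delta)$, where $U$ is the comparator set and $\delta$ the failure probability. $L_\star$ is the loss of the best comparator. The first three rows omit powers of $\log T$ and take $C\gtrsim\log(\iota T/\delta)$. The last two omit all logarithms, and the last shows only the leading term in $d_t$.

| Problem | Given pseudo-regret | High probability, Luo et al. (2023) | High probability, this paper |
|---|---|---|---|
| Any strongly observable problem | $\sqrt{CT}$ | N/A | $\sqrt{C\iota T}$ |
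| Any observable problem | $C^{1/3}T^{2/3}$ | N/A | $(C\iota)^{1/3}T^{2/3}$ |
| Any self-aware problem | $\sqrt{CL_\star}+C$ | N/A | $\sqrt{C\iota L_\star}+C\iota$ |
| Strongly observable graphs | Exp3.G | $\sqrt{\sum_t\alpha_t}+\max_t\alpha_t$ | $\sqrt{\sum_t\alpha_t}$ |
| Weakly observable graphs | Exp3.G | $T^{1/3}(\sum_td_t)^{1/3}$ | $(\sum_t\sqrt{d_t})^{2/3}$ |

We have not optimized constants or powers of $\log T$. An analysis tailored to one problem can give smaller logarithmic factors.

**Techniques.** The natural plan is to run several copies of the algorithm and follow the best one. It meets three obstacles.

First, an adaptive adversary makes the copies dependent. We attach to each copy a supermartingale, built from the value of the adversary's best continuation against it, and we multiply these supermartingales.

Second, regret can be very negative, so a small mean does not make any copy likely to be good. Our main idea is to prove the stronger claim that regret is small on *every* interval. On a shortest interval where regret exceeds a target $D$, no subinterval has regret below $-D$. This floor keeps the supermartingales positive and leads to a contradiction.

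Third, that argument needs fresh copies at all time scales, and a copy learns only when it is played. We play each copy at a rate proportional to its lifetime, which keeps the total cost small.

**Related Works.** Most high-probability analyses modify a specific algorithm. The modifications include explicit bias (Auer et al., 2002; Bartlett et al., 2008; Abernethy and Rakhlin, 2009; Zimmert and Lattimore, 2022), implicit exploration (Kocák et al., 2014; Neu, 2015), and increasing learning rates (Lee et al., 2020a). Small-loss bounds with feedback graphs are studied by Lykouris et al. (2018), Lee et al. (2020b) and Zhang et al. (2026).

The closest result in generality is that of Foster et al. (2022). They bound high-probability regret through the decision-estimation coefficient of the convexified model class. Their algorithm solves a saddle-point problem over that class in each round, and does not inherit the bound or the running time of a given algorithm.

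Several of our ingredients are known. Boosting confidence by repetition is classical in statistical learning (Haussler et al., 1991). Our master follows the strongly adaptive learner of Daniely et al. (2015), which runs the Prod update (Cesa-Bianchi et al., 2007) over dyadic intervals under full information. Bandit masters such as Corral (Agarwal et al., 2017; Luo et al., 2022) need extra properties of the base algorithms and bound expected regret. Wei and Luo (2021) schedule black-box copies at multiple scales in nonstationary stochastic problems, starting from optimistic algorithms that already have high-probability guarantees.

## 2. Problem Setup and Notations

A *problem* consists of an action set, a finite set $U$ of comparators, and a set $\mathcal Z$ of outcomes that is the same in every round. Typically $U$ is the action set, a net of it, or a policy class.

In round $t\in[T]=\{1,\dots,T\}$, where $T\ge2$, the adversary picks $z_t\in\mathcal Z$. The outcome determines:

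- a loss function $\ell_t$ with values in $[0,1]$, defined on actions and comparators;
- a directed graph $G_t$ on the actions;
- any side information that is shown before the learner acts;
- the law of the feedback for each action.

The learner then plays $i_t$. For every edge $(i_t,a)$ of $G_t$, her feedback contains an *observation* of $a$. This is a $[0,1]$-valued variable with conditional mean $\ell_t(a)$, and in the standard model it equals $\ell_t(a)$. The feedback may contain anything else as well.

For an interval $I\subseteq[T]$, define
$$\mathrm{Reg}_I(u)=\sum_{t\in I}\big(\ell_t(i_t)-\ell_t(u)\big),\qquad \mathrm{Reg}=\max_{u\in U}\mathrm{Reg}_{[T]}(u).$$
For $S\in[T]$, the switching regret $\mathrm{Reg}^S$ is the maximum of $\sum_k\mathrm{Reg}_{I_k}(u_k)$ over comparators $u_k$ and partitions of $[T]$ into at most $S$ intervals $I_k$. Thus $\mathrm{Reg}^1=\mathrm{Reg}$.

**Observability.** A node is *strongly observable* if it has a self-loop or an incoming edge from every other node. It is *weakly observable* if it has an incoming edge but is not strongly observable. We consider three kinds of problems.

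- *Self-aware:* all nodes always have self-loops. This covers every problem with bandit feedback, and the graphs need not be revealed.
- *Strongly observable:* all nodes are always strongly observable, and by the end of each round the learner knows which ones have self-loops. This includes the self-aware case.
- *Observable:* every node always has an incoming edge, and $G_t$ is shown before the learner acts.

The second and third kinds contain, respectively, the uninformed and informed settings of Luo et al. (2023).

**Algorithms and Pseudo-Regret.** An algorithm starts in a fixed state. In each round it draws an action using its state, the side information and fresh coins. It then moves to a new state, possibly at random, using the feedback. An *adaptive* adversary sees the whole past, including the current state, but not the coins of the current round. For algorithms such as Exp3, the state is a function of past actions and feedback, so this is the usual notion.

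An algorithm has *pseudo-regret at most $R$ over $n$ rounds* if
$$\mathbb E\Big[\sum_{t\le\tau}\big(\ell_t(i_t)-\ell_t(u)\big)\Big]\le R$$
for every fixed $u\in U$ and every adaptive adversary that ends the game at a stopping time $\tau\le n$. If some outcome has a constant loss function, stopping early gives the adversary no extra power.

Pseudo-regret bounds usually come as a trade-off governed by a learning rate. We use the following form.

**Definition 1.** Let $H\ge1$ and $\varepsilon\in[1/T,1/2]$. Let $c_t=c(z_t)\ge0$ be a quantity that the learner knows at the end of round $t$, whatever she plays. The *scales* are the powers of two $s$ with $1\le s\le1/(2\varepsilon)$. A family $(\mathcal A_s)$ of algorithms indexed by the scales is *$(H,\varepsilon,c)$-admissible* if each $\mathcal A_s$ satisfies
$$\mathbb E\Big[\sum_{t\le\tau}\big((1-s\varepsilon)\ell_t(i_t)-\ell_t(u)-sc_t\big)\Big]\le\frac Hs$$
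for every $u\in U$ and every adaptive adversary with stopping time $\tau\le T$.

Section 4 shows that plain bounds such as $\sqrt{Cn}$ imply this form.

**Other Notations.** For $\delta\in(0,1)$, let
$$\iota=\big\lceil\log(2|U|T^2/\delta)\big\rceil,\qquad\lambda=\log(4000\,\iota T^3/\delta).$$
We write $\mathbb E_t$ for expectation given the past and $z_t$. The notation $O(\cdot)$ hides universal constants. Unless stated otherwise, $\widetilde O(\cdot)$ hides only powers of $\log T$ in addition. To avoid questions of measurability, we take all random draws to be discrete, and we condition on the coins of a randomized adversary.

## 3. High-Probability Regret from Pseudo-Regret

We first recall why repetition works in statistical learning. Excess risk is nonnegative, so Markov's inequality makes each independent copy good with constant probability. Regret, in contrast, can be as low as $-T$. A mean of zero is compatible with regret about $T/M$ with probability $1-1/M$.

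A weaker statement survives. If the regrets of $M$ copies never fall below $-D$, then the best copy exceeds its pseudo-regret bound by only about $D\iota/M$. Our algorithm is arranged so that this statement is needed only where such a floor is automatic.

**Blocks and Copies.** Fix an admissible family. There are $m=\lfloor\log_2(1/\varepsilon)\rfloor$ scales, and the largest one satisfies $s\varepsilon>1/4$. Set
$$M=384\,m\iota,\qquad B=HMm,\qquad D=128\,mB.$$
Let $y_t$ be the observation of $i_t$ if $i_t$ has a self-loop in $G_t$, and let $y_t=1$ otherwise. We measure time by the clock
$$\Theta_t=\sum_{t'<t}(c_{t'}+\varepsilon y_{t'}).$$
A *block of scale $s$* is a maximal set of rounds on which $\lfloor s\Theta_t/B\rfloor$ is constant. Blocks are intervals, they are nested across scales, and the learner knows when one begins. We call the blocks of scale 1 *epochs*.

Each block of scale $s$ receives $M$ fresh copies of $\mathcal A_s$, and each such copy $j$ has the rate $\rho_j=1/(sMm)$. An epoch contains at most $s$ blocks of scale $s$, so
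$$\sum_{j\text{ created in one epoch}}\rho_j\le1.\tag{1}$$

**Duels.** A *duel* between actions $a$ and $b$ takes one round. It produces estimates $\widehat\ell(a),\widehat\ell(b)\in[0,\Gamma]$ and returns $\widehat\Delta=\widehat\ell(a)-\widehat\ell(b)$.

- In a strongly observable problem, set $\nu=0$ and $\Gamma=2$. Choose between the options "play $a$" and "play $b$" with a fair coin. If $a=b$, both estimates are zero. Otherwise, the *witness* of $a$ is $a$ itself if it has a self-loop, and $b$ if it does not. Let $\widehat\ell(a)$ be twice the observation of $a$ if its witness was played, and zero otherwise. Treat $b$ symmetrically.
- In an observable problem, set $\nu=\varepsilon$ and $\Gamma=2/\varepsilon$. Choose "play $a$" and "play $b$" with probability $(1-\nu)/2$ each. Choose "probe $a$" and "probe $b$" with probability $\nu/2$ each. To probe an action, play one of its in-neighbors and let its estimate be $\Gamma$ times its observation. All other estimates are zero.

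In both cases,
$$\mathbb E[\widehat\Delta]=\ell_t(a)-\ell_t(b),\qquad|\widehat\Delta|\le\Gamma,\qquad\mathbb E[\widehat\Delta^2]\le\Gamma\big(\ell_t(a)+\ell_t(b)\big).\tag{2}$$
For the rest of this section we assume
$$\varepsilon H\ge64\,\Gamma\lambda.\tag{3}$$

> **Algorithm 1: Reduction from pseudo-regret to high-probability regret**
>
> **Input:** an $(H,\varepsilon,c)$-admissible family $(\mathcal A_s)$ and a failure probability $\delta$.
>
> **For** $t=1,\dots,T$:
>
> 1. For each scale $s$ at which a new block begins, let the old copies expire. Activate $M$ fresh copies of $\mathcal A_s$, each with weight $w_j=1$.
> 2. Select an active copy with probability proportional to its weight, and draw an action $a_t$ from it. If no copy is active, let $a_t$ be any fixed action.
> 3. Independently, select at most one *challenger*, each active copy $j$ being selected with probability $\rho_j$.
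> 4. If there is no challenger, play $a_t$ and end the round.
> 5. Otherwise, draw a fresh action $b_t$ from the challenger $j$ and run a duel between $a_t$ and $b_t$, obtaining $\widehat\Delta_t$.
> 6. If the duel chose the option "play $b_t$", *update* copy $j$ with the feedback. No other copy changes its state.
> 7. Set $w_j\leftarrow w_j\big(1+\frac{\lambda}{B\rho_j}\widehat\Delta_t\big)$. If $\frac B\lambda\log w_j<-3D$, *drop* copy $j$, so that it is no longer active.

Each round uses at most two draws from base algorithms and one update. At most $Mm$ copies are active at a time.

**Analysis.** Let $\bar\ell_t=\mathbb E_t[\ell_t(a_t)]$ be the loss of the master. For an active copy $j$, let $\ell_{t,j}$ be the expected loss of an action drawn from it in round $t$. Put $r_{t,j}=\bar\ell_t-\ell_{t,j}$ when $j$ is active and $r_{t,j}=0$ otherwise. Let $R_j(t)=\sum_{t'\le t}r_{t',j}$. We split the regret as
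$$\mathrm{Reg}_I(u)=\underbrace{\sum_{t\in I}\big(\ell_t(i_t)-\mathbb E_t[\ell_t(i_t)]\big)}_{\text{Term (1)}}+\underbrace{\sum_{t\in I}\big(\mathbb E_t[\ell_t(i_t)]-\bar\ell_t\big)}_{\text{Term (2)}}+\underbrace{\sum_{t\in I}\big(\bar\ell_t-\ell_t(u)\big)}_{X_u(I)}.$$

The first lemma collects the estimates that do not involve a comparator. It is proved in Appendix A.1.

**Lemma 2.** With probability at least $1-\delta/2$, all of the following hold.

(a) For every interval $I$, Term (1) is at most $\varepsilon\sum_{t\in I}\ell_t(i_t)+B$.

(b) Every block $Q$ of scale $s$ has $\sum_{t\in Q}\bar\ell_t\le16B/(s\varepsilon)$.

(c) For every copy $j$ and round $t$, $-4D\le R_j(t)\le3B$.

(d) If $j$ has been dropped by the end of round $t$, then $R_j(t)\le-5D/2$.

Next we make precise the statement about the best of $M$ copies. Fix $u$ and a block $Q$ of scale $s$. For a copy $j$ of $Q$, put
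$$g_{t,j}=(1-s\varepsilon)\ell_{t,j}-\ell_t(u)-sc_t$$
when $j$ is active, and $g_{t,j}=0$ otherwise. Let $Y_j(t)=\sum_{t'\le t}g_{t',j}$. Call a round $t\in Q$ *tame* if every copy $j$ of $Q$ satisfies
$$\min_{t'\le t}Y_j(t')\ge-\tfrac32D\qquad\text{and}\qquad\sum_{t'\le t}g_{t',j}^2\le4B^2.$$

**Lemma 3.** With probability at least $1-\delta/2$, the following holds for every $u\in U$ and every block $Q$. At each tame round $t\in Q$, some copy $j$ of $Q$ has $Y_j(t)\le7B$.

The proof is in Appendix A.2, and it is the only place where admissibility is used. In general a round need not be tame. The next lemma shows that tameness holds where we need it.

**Lemma 4.** On the events of Lemmas 2 and 3, $X_u(I)\le D$ for every $u\in U$ and every interval $I$ contained in an epoch.

*Proof.* Fix $u$ and write $X=X_u$. Suppose the claim fails, and let $I$ be a shortest interval inside an epoch with $X(I)>D$. Removing a nonempty subinterval $J$ from $I$ leaves two shorter intervals, possibly empty, and each has $X\le D$. Hence
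$$X(J)>-D\quad\text{for every subinterval }J\subseteq I.\tag{4}$$

We first show that every block $Q\subseteq I$ has $X(Q)\le28B$. This is clear if $Q$ is a single round. Otherwise, let $s$ be its scale and let $Q^-$ be $Q$ without its last round. Take $t\in Q^-$ and a copy $j$ of $Q$. The rounds up to $t$ in which $j$ is active form a prefix $J$ of $Q^-$.

The clock advances by less than $B/s$ over $Q^-$, so $s\sum_Jc_{t'}\le B$. Together with Lemma 2(b), this gives
$$\begin{aligned}Y_j(t)&=X(J)-(1-s\varepsilon)R_j(t)-s\varepsilon\sum_{t'\in J}\bar\ell_{t'}-s\sum_{t'\in J}c_{t'}\\&\ge X(J)-(1-s\varepsilon)R_j(t)-17B.\end{aligned}\tag{5}$$
By Lemma 2(c) and (4), it follows that $Y_j(t)\ge X(J)-20B\ge-\frac32D$.

Next, $g_{t',j}^2\le\ell_{t',j}+2\ell_{t'}(u)+2(sc_{t'})^2$ for $t'\in J$. By Lemma 2(c) and (4), the sums of $\ell_{t',j}$ and $\ell_{t'}(u)$ over $J$ exceed that of $\bar\ell_{t'}$ by at most $4D$ and $D$, respectively. Therefore
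$$\sum_{t'\le t}g_{t',j}^2\le3\sum_{t'\in J}\bar\ell_{t'}+6D+2B^2\le\frac{48B}{\varepsilon}+768\,mB+2B^2\le4B^2.$$
The last step uses $1/\varepsilon\le H/128\le B/128$ and $768m\le B$, both of which follow from (3). So every round of $Q^-$ is tame.

Now let $t$ be the last round of $Q^-$. Lemma 3 gives a copy $j$ with $Y_j(t)\le7B$. If $j$ had been dropped by the end of round $t$, then (4), (5), Lemma 2(d) and $s\varepsilon\le\frac12$ would give
$$Y_j(t)\ge-D+\tfrac54D-17B\ge15B.$$
Hence $j$ is active throughout $Q^-$. Then $X(Q^-)\le Y_j(t)+20B\le27B$, and so $X(Q)\le28B$.

It remains to cover $I$. The clock range of the epoch is divided into $2^{m-1}$ equal cells, corresponding to the largest scale. By Lemma 2(b), the rounds of $I$ in the first cell that it meets contribute at most $64B$, and likewise for the last cell. The cells strictly between these two can be merged into at most $2(m-1)$ dyadic ranges. The rounds in each range, if there are any, form a block contained in $I$. Thus
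$$X(I)\le128B+56(m-1)B\le D,$$
a contradiction. ∎

Combining the lemmas gives the main theorem.

**Theorem 5.** Consider a strongly observable or observable problem, and an $(H,\varepsilon,c)$-admissible family satisfying (3). Against any adaptive adversary, Algorithm 1 ensures with probability at least $1-\delta$ that for all intervals $I\subseteq[T]$ and all $u\in U$,
$$\mathrm{Reg}_I(u)\le O\Big(H\iota\log^3T+\log T\sum_{t\in I}(c_t+\varepsilon y_t)\Big)+\varepsilon\sum_{t\in I}\ell_t(i_t)+\nu|I|.$$

*Proof.* Work on the events of Lemmas 2 and 3. The number $n_I$ of epochs that meet $I$ is at most $2+\frac1B\sum_{t\in I}(c_t+\varepsilon y_t)$. Lemma 4 gives $X_u(I)\le n_ID$.

Given that the challenger is $j$, the expected loss in round $t$ is at most
$$\tfrac{1-\nu}2(\bar\ell_t+\ell_{t,j})+\nu\le\bar\ell_t-\tfrac{1-\nu}2r_{t,j}+\nu.$$
By Lemma 2(c), $-\sum_{t\in I}r_{t,j}\le4D+3B\le5D$ for every copy. Each copy lives inside one epoch, so (1) gives
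$$\text{Term (2)}\le-\frac{1-\nu}2\sum_j\rho_j\sum_{t\in I}r_{t,j}+\nu|I|\le\tfrac52n_ID+\nu|I|.$$
Add Lemma 2(a), and use $D=O(m^3H\iota)$, $D/B=128m$ and $m\le\log_2T$. ∎

## 4. High-Probability Worst-Case and Small-Loss Bounds

We now turn Theorem 5 into statements about rates. The proofs for this section are in Appendix B. The first result assumes only a pseudo-regret bound at each horizon.

**Theorem 6.** Let $C\ge1$ and $\beta\in[\frac12,1)$. Suppose that for every $n\le T$ we are given an algorithm with pseudo-regret at most $C^{1-\beta}n^\beta$ over $n$ rounds. Let $\beta_0=\frac12$ for a strongly observable problem and $\beta_0=\frac23$ for an observable one. For any given $S$ and $\delta$, Algorithm 1 can be run on these algorithms so that, with probability at least $1-\delta$,
$$\mathrm{Reg}^S\le\widetilde O\Big((CS\iota)^{1-\beta}T^\beta+(\lambda S\iota)^{1-\beta_0}T^{\beta_0}\Big).$$

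For example, under bandit feedback, pseudo-regret $\sqrt{Cn}$ yields $\mathrm{Reg}\le\widetilde O(\sqrt{(C+\lambda)\iota T})$. The factor $\sqrt{\log(1/\delta)}$ multiplying $\sqrt{CT}$ cannot be avoided. Indeed, $K$-armed bandits have pseudo-regret $O(\sqrt{KT})$ (Audibert and Bubeck, 2010). For small $\delta$ and $T\gtrsim K\log(1/\delta)$, their regret at confidence $1-\delta$ is $\Omega(\sqrt{KT\log(1/\delta)})$ (Gerchinovitz and Lattimore, 2016).

**Small-Loss Bounds.** In a self-aware problem the clock can run on the learner's own loss. Let $L_\star=\min_u\sum_t\ell_t(u)$.

**Theorem 7.** Consider a self-aware problem in which the learner sees her own loss exactly. Suppose that for every $\gamma\in(0,\frac12]$ we are given an algorithm with
$$\mathbb E\Big[\sum_{t\le\tau}\big((1-\gamma)\ell_t(i_t)-\ell_t(u)\big)\Big]\le\frac C\gamma$$
for every $u$ and every adaptive adversary with stopping time $\tau\le T$. Then Algorithm 1 with restarts, and without knowledge of $L_\star$, ensures with probability at least $1-\delta$ that
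$$\mathrm{Reg}\le\widetilde O\Big(\sqrt{(C+\lambda)\iota L_\star}+(C+\lambda)\iota\Big).$$

By the AM-GM inequality, the hypothesis follows from a pseudo-regret bound of $(C\,\mathbb E\sum_{t\le\tau}\ell_t(u))^{1/2}+C$. So for self-aware graphs, the question of Luo et al. (2023) has a general answer: every such small-loss bound also holds with high probability. Theorem 7 does not cover nodes without self-loops.

**Time-Varying Feedback Graphs.** Take the standard model, in which the actions and comparators are $[K]$ with $K\ge2$, and losses are unrestricted. Let $\alpha_t$ be the independence number of the subgraph of $G_t$ induced by the nodes with self-loops, or $1$ if there are none. Let $d_t$ be the size of a smallest set containing an in-neighbor of every weakly observable node.

We assume that $\alpha_t$ and such a set are available once $G_t$ is revealed. We also assume that the sums below are known for tuning. Known upper bounds can replace them throughout.

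**Corollary 8.** Algorithm 1 applied to Exp3.G ensures the following with probability at least $1-\delta$. Here $\widetilde O$ hides powers of $\log(KT/\delta)$.

(a) If all nodes are always strongly observable and each $G_t$ is revealed after round $t$, then $\mathrm{Reg}^S\le\widetilde O\big(\sqrt{S\sum_t\alpha_t}\big)$.

(b) If the problem is observable and each $G_t$ has a weakly observable node, then
$$\mathrm{Reg}^S\le\widetilde O\Big(S^{1/3}\Big(\sum_t\sqrt{d_t}\Big)^{2/3}+\sqrt{S\sum_t\alpha_t}\Big).$$

For $S=1$, these bounds have no additive term $\max_t\alpha_t$. Moreover $(\sum_t\sqrt{d_t})^{2/3}\le T^{1/3}(\sum_td_t)^{1/3}$, and the gap can be polynomial when a few $d_t$ are large.

**Other Problems.** An analysis that controls a potential in conditional expectation, round by round, applies to adaptive adversaries as it stands. We give two illustrations, with $\delta=1/T$.

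- For linear bandits in dimension $d$, let $U$ be a $1/T$-net, so that $\iota=\widetilde O(d)$. The algorithm of Abernethy et al. (2008) with a $\vartheta$-self-concordant barrier has pseudo-regret $\widetilde O(d\sqrt{\vartheta n})$. Theorem 6 turns the unmodified algorithm into an efficient one with $\mathrm{Reg}^S\le\widetilde O(d^{3/2}\sqrt{\vartheta ST})$ with high probability.
- For contextual bandits with i.i.d. contexts and adversarial costs, regard an action as a rule that is evaluated at the realized context. With $K$ arms and $N$ policies, the oracle-efficient algorithm of Syrgkanis et al. (2016) has expected regret $O((Kn)^{2/3}\log^{1/3}N)$. Theorem 6 gives $\widetilde O((KT\log N)^{2/3})$ with high probability and keeps oracle efficiency.

**The Role of Adaptivity.** One may ask whether a bound against oblivious adversaries would be enough in Theorem 6. It would not, even if the conclusion were required only against oblivious adversaries.

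**Proposition 9.** For every integer $k\ge2$ there is a self-aware problem with $|U|=k^2+1$ and the following two properties. For every $n$, some algorithm has expected regret $O(\sqrt n)$ on every fixed sequence of $n$ outcomes. For $T=k^3$, every algorithm has $\mathrm{Reg}\ge T^{2/3}/4$ with probability at least $1/4$ on some fixed sequence.

## 5. Conclusions and Open Problems

We have shown that pseudo-regret against adaptive adversaries determines high-probability regret up to logarithmic factors. This holds for rates of at least $\sqrt T$ in strongly observable problems and at least $T^{2/3}$ in observable ones. One efficient reduction performs the conversion, and it also gives interval, switching and small-loss guarantees.

Two questions remain. The first is whether small-loss bounds transfer when some nodes lack self-loops, since our clock then cannot track the learner's loss. The second is whether a comparable reduction exists for general partial monitoring, where two actions cannot always be compared in a duel.

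## Appendix A. Omitted Details in Section 3

Index the potential copies by their scale, their starting round and a number in $[M]$. There are $N=MmT\le384\,\iota T^3$ indices, so $Ne^{-\lambda}\le\delta/10$. Let $w_j(t)$ be the weight of $j$ after round $t$. It equals 1 until $j$ is created, and it is frozen once $j$ expires or is dropped.

### A.1 Proof of Lemma 2

We apply Ville's inequality (Lemma 10) to five families of supermartingales. Each family contributes failure probability at most $Ne^{-\lambda}$.

**Part (a).** For $\ell\in[0,1]$ we have $\exp(\varepsilon\ell-\varepsilon^2\ell)\le1+\varepsilon\ell$. So from each starting round, the process
$$\exp\Big(\sum_t\big((\varepsilon-\varepsilon^2)\ell_t(i_t)-\varepsilon\,\mathbb E_t[\ell_t(i_t)]\big)\Big)$$
is a supermartingale. Except with probability $Te^{-\lambda}$, all of these stay below $e^\lambda$. This gives (a), because $\lambda/\varepsilon\le B$.

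**Part (b).** With probability at least $(1-\nu)/2\ge\frac14$, independently of $a_t$, either there is no challenger or the duel chooses "play $a_t$". Hence $\mathbb E_t[y_t]\ge\mathbb E_t[\ell_t(i_t)]\ge\bar\ell_t/4$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp(\sum_t(\bar\ell_t/8-y_t))$ is a supermartingale from each starting round. Except with probability $Te^{-\lambda}$, every interval therefore satisfies $\sum\bar\ell_t\le8(\sum y_t+\lambda)$. A block of scale $s$ has $\sum y_t\le B/(s\varepsilon)+1$. Part (b) follows from $1+\lambda\le B/(s\varepsilon)$.

**Parts (c) and (d).** Consider a copy $j$ of scale $s$ that is active in round $t$, and write $w_j(t)=w_j(t-1)(1+\xi_{t,j})$. By (3),
$$\frac{\lambda\Gamma}{B\rho_j}=\frac{\lambda\Gamma s}H\le\frac{s\varepsilon}{64}.$$
With $\theta=s\varepsilon/32\le1/64$, equation (2) gives
$$|\xi_{t,j}|\le\tfrac1{128},\qquad\mathbb E_t[\xi_{t,j}]=\tfrac\lambda Br_{t,j},\qquad2\,\mathbb E_t[\xi_{t,j}^2]\le\tfrac\lambda B\,\theta\,(2\bar\ell_t-r_{t,j}).$$
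Let $\widehat R_j(t)=\frac B\lambda\log w_j(t)$. Let $\Lambda_j(t)$ be the sum of $\bar\ell_{t'}$ over the rounds $t'\le t$ in which $j$ is active. We use three kinds of processes.

First, Step 2 of the algorithm ensures $\sum_jw_j(t-1)r_{t,j}=0$. So $\sum_jw_j(t)$ is a positive martingale starting at $N$.

Second, $w_j(t)\exp(-\frac\lambda BR_j(t))$ is a supermartingale, because $1+x\le e^x$.

Third, $1/(1+x)\le1-x+2x^2$ for $x\ge-\frac12$. Hence
$$w_j(t)^{-1}\exp\Big(\tfrac\lambda B\big((1+\theta)R_j(t)-2\theta\Lambda_j(t)\big)\Big)$$
is a supermartingale.

Except with probability $3Ne^{-\lambda}$, all of these processes stay below $e^\lambda$. By (b), $2\theta\Lambda_j(t)\le B$. So for all $j$ and $t$,
$$\widehat R_j(t)\le B,\qquad R_j(t)\ge\widehat R_j(t)-B,\qquad(1+\theta)R_j(t)\le\widehat R_j(t)+2B.$$

The first and third inequalities give $R_j(t)\le3B$. One round changes $\widehat R_j$ by at most $B$, so the dropping rule ensures $\widehat R_j(t)\ge-3D-B$. The second inequality then gives $R_j(t)\ge-4D$, which proves (c).

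Finally, a dropped copy has $\widehat R_j(t)<-3D$. The third inequality and $B\le D/128$ give
$$R_j(t)\le-\tfrac{64}{65}(3D-2B)\le-\tfrac52D,$$
which proves (d). ∎

### A.2 Proof of Lemma 3

Fix a comparator $u$ and a scale $s$.

**The value of a state.** Include in the state $\sigma$ of $\mathcal A_s$ the number of updates made so far. For an outcome $z$, let $g(\sigma,z)$ be the expectation of $(1-s\varepsilon)\ell(i)-\ell(u)-sc(z)$ when the algorithm plays one round from $\sigma$ against $z$. Let $\sigma'$ be the resulting state.

Set $V(\sigma)=0$ after $T$ updates, and otherwise define by backward induction
$$V(\sigma)=\max\Big\{0,\ \sup_{z\in\mathcal Z}\big(g(\sigma,z)+\mathbb E[V(\sigma')\mid\sigma,z]\big)\Big\}.$$
Then $0\le V\le T$. For every $z$ and every state with fewer than $T$ updates,
$$\mathbb E[V(\sigma')\mid\sigma,z]\le V(\sigma)-g(\sigma,z).\tag{6}$$

Let $\sigma_0$ be the initial state. Consider the adversary that stops when $V=0$, and otherwise picks an outcome within $\zeta$ of the supremum. Against it, the expectation in Definition 1 is at least $V(\sigma_0)-T\zeta$. Letting $\zeta\to0$ shows that $V(\sigma_0)\le H/s$. The function $V$ appears only in the analysis.

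**A product supermartingale.** Condition on the past at a round $t_0$ in which a block of scale $s$ begins. In each round, each of its active copies is updated with probability
$$\pi=\frac{1-\nu}{2sMm}\ge\frac1{4sMm}.$$
These events are disjoint. Given that $j$ is updated, its action and feedback have exactly the law of one round of $\mathcal A_s$ against $z_t$.

Let $\sigma_j(t)$ be the state of $j$ after round $t$, and define
$$Z_j(t)=3D+Y_j(t)+V(\sigma_j(t))/\pi.$$
Initially, $Z_j(t_0-1)\le3D+4B$.

The numbers $g_{t,j}$ are determined before the coins of round $t$ are drawn, and so is whether $t$ is tame. Suppose that $t$ is tame. Then $Z_j(t-1)$ and $Z_j(t)$ are both at least $\frac32D$. Put
$$x_{t,j}=\frac{g_{t,j}}{Z_j(t-1)},\qquad v_{t,j}=\frac{V(\sigma_j(t))-V(\sigma_j(t-1))}{\pi Z_j(t-1)}.$$
Tameness gives $|g_{t,j}|\le2B$, so $|x_{t,j}|\le\frac12$. Inequality (6) gives $\mathbb E_t[v_{t,j}]\le-x_{t,j}$. For an inactive copy, both quantities are zero.

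At most one $v_{t,j}$ is nonzero in a round. Therefore
$$\prod_j\frac{Z_j(t)}{Z_j(t-1)}=\prod_j(1+x_{t,j}+v_{t,j})=\Big(1+\sum_j\frac{v_{t,j}}{1+x_{t,j}}\Big)\prod_j(1+x_{t,j}).$$
Taking expectations and using $1+x\le e^x$,
$$\mathbb E_t\Big[\prod_j\frac{Z_j(t)}{Z_j(t-1)}\Big]\le\exp\Big(\sum_j\Big(x_{t,j}-\frac{x_{t,j}}{1+x_{t,j}}\Big)\Big)\le\exp\Big(2\sum_jx_{t,j}^2\Big).$$
It follows that
$$\prod_j\Big(Z_j(t)\exp\Big(-2\sum_{t'=t_0}^tx_{t',j}^2\Big)\Big)$$
is a positive supermartingale, once it is stopped at the end of the block or just before the first round that is not tame.

**Conclusion.** At a tame round, every copy satisfies
$$2\sum_{t'\le t}x_{t',j}^2\le\frac{32B^2}{9D^2}\le\frac B{3D}.$$
Also $\iota/M=B/(3D)$. By Lemma 10, except with probability $e^{-\iota}$, every tame round $t$ has
$$\min_jZ_j(t)\le\Big(\prod_jZ_j(t)\Big)^{1/M}\le(3D+4B)\exp\Big(\frac{2B}{3D}\Big)\le3D+7B.$$
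The last step uses $B\le D/128$. Since $V\ge0$, this implies $\min_jY_j(t)\le7B$.

There are at most $|U|mT$ choices of $(u,s,t_0)$, and $|U|mTe^{-\iota}\le\delta/2$. A union bound finishes the proof. ∎

## Appendix B. Proofs for Section 4

For Theorem 6 and Corollary 8 we take $H\ge512\lambda$. We set $\varepsilon=128\lambda/H$ in the strongly observable case and $\varepsilon=\sqrt{128\lambda/H}$ in the observable case. Then $\varepsilon\le\frac12$ and (3) holds. Summing Theorem 5 over at most $S$ intervals gives, for an admissible family,
$$\mathrm{Reg}^S\le\widetilde O\Big(SH\iota+\sum_{t=1}^Tc_t+\varepsilon T\Big)\tag{7}$$
with probability at least $1-\delta$. If $\varepsilon<1/T$, then $H>T$ and (7) holds for any algorithm.

### B.1 Proof of Theorem 6

Define the real number $n_0$ by $C^{1-\beta}n_0^\beta=H$, and use the constant cost
$$c_t=\frac{2H}{n_0}=2\Big(\frac CH\Big)^{(1-\beta)/\beta}.$$
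We construct $\mathcal A_s$ for each scale.

If $n_0<s^2$, then $sc_t>2H/s\ge4\varepsilon H\ge1$. In this case any algorithm satisfies Definition 1.

Otherwise, let $n=\min\{T,\lfloor n_0/s^2\rfloor\}$. Let $\mathcal A_s$ run the given $n$-round algorithm, restarting it every $n$ rounds. Each run that is started has conditional expected regret at most $Hs^{-2\beta}\le H/s$ against $u$. At most $1+2s^2\tau/n_0$ runs start by time $\tau$. The expected regret against $u$ is therefore at most $H/s+s\,\mathbb E\sum_{t\le\tau}c_t$. So the family is admissible.

Now choose
$$H=\max\Big\{512\lambda,\ C^{1-\beta}\Big(\frac T{S\iota}\Big)^\beta,\ \lambda^{1-\beta_0}\Big(\frac T{S\iota}\Big)^{\beta_0}\Big\}.$$
Then $\sum_tc_t\le2(CS\iota)^{1-\beta}T^\beta$ and $\varepsilon T\le128(\lambda S\iota)^{1-\beta_0}T^{\beta_0}$. Hence (7) gives the claimed bound plus $\widetilde O(\lambda S\iota)$. If $\lambda S\iota\le T$, this extra term is absorbed. If not, the claimed bound exceeds $T$ and is trivial. ∎

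### B.2 Proof of Theorem 7

We run Algorithm 1 with failure probability $\delta/T$, which changes $\iota$ and $\lambda$ only by constant factors. Let $C'=C+128\lambda$ and $P=C'\iota$. Let $\widehat L\le T$ be the learner's total loss.

In phase $k=1,2,\dots$, start Algorithm 1 afresh with $\varepsilon=2^{-k}$, $H=C'/\varepsilon$ and $c=0$. Let $\mathcal A_s$ be the given algorithm for $\gamma=s\varepsilon$. This family is admissible and satisfies (3). End the phase once the loss incurred in it exceeds $4^kP$.

If phase $k\ge2$ starts, then $4^{k-1}P\le\widehat L$. So $2^k\le2\sqrt{\widehat L/P}\le T$, and the requirement $\varepsilon\ge1/T$ holds in every phase.

With probability at least $1-\delta$, Theorem 5 holds in all phases. Since $y_t=\ell_t(i_t)$, the regret in phase $k$ against any comparator is
$$\widetilde O\big(2^kP+2^{-k}(4^kP+1)\big)=\widetilde O(2^kP).$$
Summing over the phases gives $\widehat L-L_\star\le\widetilde O\big(P+\sqrt{P\widehat L}\big)$. Solving for $\widehat L$ yields $\widehat L-L_\star\le\widetilde O(P+\sqrt{PL_\star})$. ∎

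### B.3 Proof of Corollary 8

We check admissibility by following the analysis of Alon et al. (2015).

**The base algorithm.** Fix $\eta\le\frac14$, let $\gamma_t=\sqrt{\eta d_t}$, and let $p_1$ be uniform. If $\gamma_t>\frac14$, play any action and keep $p_{t+1}=p_t$. Otherwise, play from the mixture $q_t$ that puts weight $\eta$ on the uniform distribution, weight $\gamma_t$ uniformly on the set defining $d_t$, and the rest on $p_t$. In case (a) we have $d_t=0$, so $q_t$ does not depend on $G_t$.

Let $W_i$ be the probability of observing $i$, and let $\widehat\ell_i=\ell_t(i)\mathbf 1\{i\text{ is observed}\}/W_i$. Update $p_{t+1,i}\propto p_{t,i}e^{-\eta\widehat\ell_i}$.

**One round.** Let $\Psi_t=\eta^{-1}\log(1/p_{t,u})\ge0$, and consider a round with $\gamma_t\le\frac14$. If some strongly observable node $v$ without a self-loop has $p_{t,v}>\frac12$, put $h=\widehat\ell_v$. In that case $W_v\ge\eta/2$, so $h\le2/\eta$. If there is no such node, put $h=0$ and omit all references to $v$ below.

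Using $e^{-x}\le1-x+2x^2$ for $x\ge-2$, we get
$$\Psi_{t+1}-\Psi_t\le\widehat\ell_u-\langle p_t,\widehat\ell\rangle+2\eta\sum_ip_{t,i}(\widehat\ell_i-h)^2.$$
The last sum has conditional expectation at most $(1-p_{t,v})/W_v+\sum_{i\ne v}p_{t,i}/W_i$. Since $q_t\ge p_t/2$, the contributions are bounded as follows.

- The term for $v$ is at most $2$.
- The other strongly observable nodes without self-loops have $W_i\ge\frac14$, and contribute at most $4$.
- The nodes with self-loops contribute at most $8\alpha_t\log(4K^2/\eta)$, by Lemma 11.
- The weakly observable nodes, if any, contribute at most $d_t/\gamma_t$.

The exploration costs at most $\eta+\gamma_t$. Therefore
$$\mathbb E_t\big[\ell_t(i_t)-\ell_t(u)+\Psi_{t+1}-\Psi_t\big]\le29\,\eta\alpha_t\log(4K^2/\eta)+4\sqrt{\eta d_t}.$$
This inequality also holds when $\gamma_t>\frac14$, since its right side then exceeds 1.

**Admissibility and tuning.** Let $\mathcal A_s$ use $\eta=s\log K/H$, so that $\Psi_1=H/s$. Put
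$$c_t=\frac{29\,\alpha_t\log K\,\log(6K^2H)}H+4\sqrt{\frac{d_t\log K}H}.$$
The one-round bound is at most $sc_t$, and summing up to $\tau$ gives Definition 1. If $s\log K/H>\frac14$, then $sc_t\ge1$ and any algorithm will do.

Now apply (7), using $\sum_t\alpha_t\ge T\ge S$. In case (a) it gives $\widetilde O(SH+\sum_t\alpha_t/H)$, and we take $H=\max\{512\lambda,\sqrt{\sum_t\alpha_t/S}\}$. In case (b) we have $d_t\ge1$, so the only additional term is $\widetilde O(\sum_t\sqrt{d_t/H})$. We then include $(\sum_t\sqrt{d_t}/S)^{2/3}$ in the maximum that defines $H$. ∎

### B.4 Proof of Proposition 9

Use the actions $0,1,\dots,k^2$ with bandit feedback and unrestricted losses. For each action $i$, let the comparator $u_i$ have loss $(1-\frac1k)\ell_t(0)+\frac1k\ell_t(i)$.

For the upper bound, toss one coin at the start. With probability $1/k$, run a bandit algorithm with pseudo-regret $O(\sqrt{k^2n})$ (Audibert and Bubeck, 2010). Otherwise always play action 0. On a fixed sequence, the expected regret against each $u_i$ is $O(\sqrt{k^2n}/k)=O(\sqrt n)$.

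For the lower bound, first let action 0 always have loss $\frac12$ and all other actions have loss 1. Suppose that, with probability at least $\frac12$, the learner plays nonzero actions at least $k^2/2$ times. On that event, her regret against $u_0$ is at least $k^2/4$.

Otherwise, by averaging, there is an action $i\ne0$ that she never plays with probability at least $\frac14$. Change its loss to 0 in every round. The probability that she never plays it is unchanged. On that event, her regret against $u_i$ is at least $T/(2k)=k^2/2$. Since $k^2=T^{2/3}$, the claim follows. ∎

## Appendix C. Auxiliary Lemmas

**Lemma 10 (Ville's inequality).** If $(Z_t)_{t\ge0}$ is a nonnegative supermartingale, then $\Pr[\sup_tZ_t\ge a]\le\mathbb E[Z_0]/a$ for every $a>0$.

**Lemma 11 (Alon et al., 2015, Lemma 5).** Consider a directed graph on $n$ nodes with independence number $\alpha$. Let the node weights satisfy $\sum_iq_i\le1$ and $q_i\ge\zeta$ for all $i$, where $0<\zeta<\frac12$. Then
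$$\sum_i\frac{q_i}{q_i+\sum_{j\ne i:\,j\to i}q_j}\le4\alpha\log\frac{4n}{\alpha\zeta}.$$
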